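# Matching Bounds on the Number of Evaluations Needed to Optimize Additively Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many exact function evaluations a randomized algorithm needs to maximize a real-valued order-$k$ additively separable function on strings of length $\ell$. Whenever $k^2\ln\ell=o(\ell)$, the answer is $(1+o(1))(2^k-1)\ell/k$, whether or not the linkage groups are known in advance. For $k\le\lg(\ell)/100$ the bound is attained by evaluating uniformly random strings and then performing an exponential-time computation. If $k\to\infty$, it is also attained, in expectation, in time polynomial in $\ell$ and $2^k$.

## 1 Introduction

Additively separable functions are a standard model of problems made of building blocks. Such a function has the form

$$f(s)=\sum_{i=1}^m f_i(s),$$

where the subfunctions depend on disjoint, unknown sets of at most $k$ of the $\ell$ string positions. If the sets are known, trying every setting of each one finds a maximum with at most $(2^k-1)\ell/k+1$ evaluations. We ask how much more is needed when they are unknown, and whether any method needs less.

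Streeter [13] proved that $O(2^k\ell\ln\ell)$ evaluations suffice. Later work treats $f$ as a sparse polynomial [6, 7]. Bshouty and Mazzawi [3] reconstruct a constant-degree polynomial with $n$ terms from $O(n\ln\ell/\ln n)$ evaluations. This gives $O(\ell)$ for fixed $k$, with an unspecified constant depending on $k$ and no efficient decoder. Choi [5] obtains that order in polynomial time for degree two. The algorithm of Erginbas et al. [8] allows any degree and gives $O(2^k\ell\ln(\ell/k))$ here, assuming that coefficients do not cancel. The lower bounds in [7, 8] concern recovering the linkage or the function, which an optimizer is not required to do.

We show that for $k^2\ln\ell=o(\ell)$ the number of evaluations needed is $(1+o(1))(2^k-1)\ell/k$. This removes a factor of order $k\ln\ell$ from Streeter's bound and leaves no constant factor to remove. For order 5, for example, the answer is $(6.2+o(1))\ell$. To first order, linkage discovery is free, and trying every setting of every group is optimal.

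Notation comes next. Section 2 outlines the algorithms, and section 3 analyzes how they detect linkage. Section 4 proves the upper and lower bounds for optimization and ends with the main result, theorem 4. Sections 5 and 6 discuss limitations and conclude.

### 1.1 Definitions and Notation

An evaluation returns the exact real number $f(s)$. Running times count real arithmetic at unit cost. We write $s.i$ for the $i$th bit of $s$, and $s[A\to x]$ for a copy of $s$ whose bits in the set $A$ are taken from the string $x$. We identify a function on $\{0,1\}^\ell$ with its unique multilinear polynomial.

**Definition 1.** Two distinct positions are *linked* if some monomial of $f$ contains both. The connected components of this relation are the *linkage groups*, and they form the partition $\Gamma_f$. The function has *order* $k$ if every group has at most $k$ positions. ■

This agrees with the definitions in [13]. We write $f=\sum_{\gamma\in\Gamma_f}f_\gamma$, where $f_\gamma$ depends only on $\gamma$.

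**Definition 2.** The *dimension* of a partition $\Gamma$ is $D(\Gamma)=\sum_{\gamma\in\Gamma}(2^{|\gamma|}-1)$. We put $D(f)=D(\Gamma_f)$. ■

Refining a partition cannot increase its dimension. Since $(2^j-1)/j$ increases with $j$, an order-$k$ function satisfies

$$\ell\le D(f)\le(2^k-1)\ell/k .$$

Besides Chernoff bounds, we use two standard facts.

**Fact 1.** A nonzero multilinear polynomial of degree at most $k$, over any field, is nonzero on at least a fraction $2^{-k}$ of all strings.

**Fact 2** (Cauchy–Davenport). For $p$ prime and nonempty $S\subseteq\mathbb F_p$, the set $rS$ of sums of $r$ elements of $S$ has size at least $\min(p,\ r(|S|-1)+1)$.

Throughout, $k_0=\lfloor\lg(\ell)/100\rfloor$ and $t=\lceil\ell^{0.9}\rceil$.

## 2 Overview of the Algorithms

For order at most $k_0$ we evaluate random strings until they are explained by a function whose dimension is noticeably smaller than the number of samples.

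```
Procedure FITSAMPLES(f):
1. For q = 1, 2, ...:
     Evaluate f on a new uniformly random string.
     If some order-k0 function g with D(g) ≤ q - t agrees with
     all q values, return g.
```

**Fig. 1.** Procedure FITSAMPLES. The test solves one linear system for each partition.

The danger is that one of the many wrong partitions fits the data by coincidence. For analytic models with continuously distributed measurements, one sample more than the dimension rules this out [1]. On binary strings coincidences have positive probability and must be counted. Roughly, there are $\ell^{d/3}$ partitions of dimension $d$, and a false fit that differs from $f$ in many positions has probability below $\ell^{-0.34d}$ for each. False fits that differ in few positions are few enough to handle directly.

We also give two efficient procedures that merge positions known to be in the same group. One of them covers the orders above $k_0$.

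## 3 Detecting Linkage

Lemmas 1–4 and theorem 1 analyze FITSAMPLES. Lemmas 5–7 analyze the efficient procedures.

### 3.1 Random Samples

In this subsection $\ell$ is sufficiently large and $k=k_0$. Fix a prime $p$ with $\ell^{0.12}\le\ln p\le\ell^{0.12}+1$, and put

$$K=2^k\le\ell^{0.01},\qquad r=\lceil\ell^{0.35}\rceil,\qquad H=2K^2r^2\ln p=O(\ell^{0.84}).$$

A *table* is a function $u:\{0,1\}^j\to\mathbb F_p$ with $1\le j\le k$ and $u(0)=0$. It has $2^j-1$ free entries. For a sequence of tables $u=(u_1,\dots,u_n)$ with independent uniform inputs $X_j$, let

$$\rho(u)=\max_a\Pr\Big[\sum_j u_j(X_j)=a\Big].$$

Lemma 1 is a counting inverse Littlewood–Offord theorem in the sense of [9]. Its proof adapts to tables the lazy-walk argument of Tao and Vu [15] and the use of sumset growth in [10, 12]. Working modulo a prime, and treating sparse differences separately, follows [3].

**Lemma 1.** (a) Let $\rho\ge2/p$, and fix the input lengths of $n$ tables with $b$ free entries in total. At most $2^np^{KH}(1+2/(r\rho))^b$ such sequences have $\rho(u)>\rho$.

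(b) If more than $H$ of the tables are nonzero, then $\rho(u)\le2/r$.

*Proof:* Let $Y_1,\dots,Y_n$ be independent, where $Y_j$ is chosen by a fair coin to be either $0$ or $u_j(X)-u_j(X')$, with $X,X'$ independent and uniform. If $\phi_j$ is the characteristic function of $u_j(X_j)$, that of $Y_j$ is $(1+|\phi_j|^2)/2$, which lies between $|\phi_j|$ and 1. Let $\nu_j$ be the distribution of $Y_1+\dots+Y_j$. Fourier inversion gives

$$1=\nu_0(0)\ge\nu_1(0)\ge\dots\ge\nu_n(0)\ge\max(\rho(u),1/p),$$

$$\nu_j(0)-\nu_j(a)=\frac1{2p}\sum_{\theta\in\mathbb F_p}\hat\nu_j(\theta)\,\big|1-e^{2\pi i\theta a/p}\big|^2 .$$

Since $\hat\nu_j\ge0$, the last expression is nonnegative and its square root is subadditive in $a$. Define

$$S_j=\Big\{a:\ \nu_{j-1}(a)\ge\Big(1-\frac1{2r^2}\Big)\nu_{j-1}(0)\Big\}.$$

This set contains 0 and depends only on $u_1,\dots,u_{j-1}$. By subadditivity, each $a\in rS_j$ has $\nu_{j-1}(a)\ge\nu_{j-1}(0)/2$. If $\rho(u)>\rho$, it follows that $|rS_j|<2/\rho\le p$, and fact 2 gives

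$$|S_j|<1+2/(r\rho).\tag{1}$$

Call $j$ *exceptional* if $u_j$ takes a value $a\notin S_j$. In that case $Y_j=\pm a$ with probability at least $K^{-2}$. As $\nu_{j-1}$ is symmetric and largest at 0,

$$\nu_j(0)=\mathbb E[\nu_{j-1}(Y_j)]\le\Big(1-\frac1{2K^2r^2}\Big)\nu_{j-1}(0).$$

Because $\nu_n(0)\ge1/p$, at most $H$ indices are exceptional.

For (a), choose the set of exceptional indices and then the tables in order. An exceptional table has at most $p^K$ possibilities. Every other table has its entries in the already determined set $S_j$, which satisfies (1).

For (b), suppose $\rho(u)>2/r$. Then (1) with $\rho=2/r$ gives $S_j=\{0\}$ for all $j$, so every nonzero table is exceptional. ■

Now fix an order-$k$ function $f$ and an integer $d$ with $\ell\le d\le K\ell$. Let $\mathcal Q$ be the set of partitions with parts of size at most $k$ and dimension at most $d$. A partition is specified by the set of least elements of its parts, together with a choice of one of these for each of the other $\sum_\gamma(|\gamma|-1)$ positions. Since $j-1\le(2^j-1)/3$ for integers $j\ge1$,

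$$|\mathcal Q|\le2^\ell\ell^{d/3}.\tag{2}$$

**Lemma 2.** For each $\Gamma\in\mathcal Q$ there is an integer polynomial $h_\Gamma$, using only monomials of $f$, with the following property. If $g\ne f$ has $\Gamma_g=\Gamma$ and agrees with $f$ on a set $X$ of strings, then some nonzero polynomial over $\mathbb F_p$ of the form

$$w=c+\lambda h_\Gamma+\sum_{\gamma\in\Gamma}v_\gamma\tag{3}$$

vanishes on $X$. Here $c,\lambda\in\mathbb F_p$, and $v_\gamma$ is a table on the positions in $\gamma$.

*Proof:* Call a monomial *crossing* if it lies in no part of $\Gamma$. We choose a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb Q$ and apply it to coefficients. If $f$ has a crossing monomial, choose $\psi$ nonzero on its coefficient, independently of $g$, and let $h_\Gamma$ be the crossing terms of $\psi(f)$, scaled to have coprime integer coefficients. Otherwise let $h_\Gamma=0$, and choose $\psi$ nonzero on some coefficient of $f-g$.

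In both cases $\psi(f-g)$ is nonzero, and its crossing terms form a rational multiple of $h_\Gamma$. It vanishes on $X$, since the value of a polynomial at a string is a sum of coefficients. Scale it to have coprime integer coefficients. Its crossing terms are then an integer multiple of $h_\Gamma$, and its reduction modulo $p$ is nonzero and has the form (3). ■

Let $\mathcal W$ be the set of nonzero polynomials (3), over all $\Gamma\in\mathcal Q$. It does not depend on the samples. Let $P(w)$ be the probability that $w$ vanishes on a uniformly random string.

**Lemma 3.** If $w\in\mathcal W$ and $P(w)>3/r$, then $w$ depends on at most $8k^2KH$ positions.

*Proof:* Let $N(i)$ be the union of the part of $\Gamma$ and the part of $\Gamma_f$ containing $i$. Every monomial of $w$ containing $i$ lies in one of these two parts. The set $N(i)$ meets $N(j)$ for at most $4k^2$ positions $j$.

If $w$ depends on more than $8k^2KH$ positions, we can therefore greedily select a set $I$ of more than $2KH$ of them whose sets $N(i)$ are disjoint. Then

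$$w(s)=a_0+\sum_{i\in I}a_i\cdot(s.i),$$

where $a_0$ does not depend on the bits in $I$, and $a_i$ is a nonzero polynomial of degree less than $k$ on $N(i)\setminus\{i\}$.

The $a_i$ for $i\in I$ are independent, and each is nonzero with probability at least $1/K$ by fact 1. More than $H$ are nonzero except with probability $e^{-H/4}$. Conditioning on the bits outside $I$ and applying lemma 1(b) gives $P(w)\le2/r+e^{-H/4}\le3/r$. ■

**Lemma 4.** For $2/p\le\rho\le3/r$, at most $\big(40K\ell^{1/3}/(r\rho)\big)^d$ members of $\mathcal W$ have $P(w)>\rho$.

*Proof:* Fix $\Gamma$, $c$ and $\lambda$. Call two parts of $\Gamma$ adjacent if a linkage group of $f$ meets both. Each part has at most $k(k-1)$ neighbors, so we can fix a proper coloring of the parts with $k^2$ colors.

Suppose $P(w)>\rho$, and consider one color. By averaging, the bits outside the parts of that color can be fixed so that $w$ still vanishes with probability greater than $\rho$. No monomial of $h_\Gamma$ meets two parts of this color. Hence the restricted $w$ is a constant plus a sum of tables

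$$u_\gamma=v_\gamma+\lambda h_\gamma,$$

where $h_\gamma$ consists of the terms of $h_\Gamma$ meeting $\gamma$, with the fixed bits substituted. This sequence of tables has $\rho(u)>\rho$.

The table $h_\gamma$ is determined by at most $k|\gamma|$ of the fixed bits, at known positions. So $w$ is determined by at most $k\ell$ bits and one sequence $u$ for each color. By (2) and lemma 1(a), the total number of possibilities is at most

$$2^\ell\ell^{d/3}\cdot p^2\cdot K^\ell\cdot2^\ell p^{k^2KH}\big(1+2/(r\rho)\big)^d .$$

Here $p^{2+k^2KH}=\exp(O(k^2\ell^{0.97}))\le2^\ell$, and $1+2/(r\rho)\le5/(r\rho)$. The lemma follows from $\ell\le d$. ■

**Theorem 1.** Let $\ell$ be sufficiently large and let $f$ have order $k_0$. FITSAMPLES makes at most $D(f)+\lceil\ell^{0.9}\rceil$ evaluations, and returns $f$ with probability at least $1-\exp(-\ell^{0.98})$.

*Proof:* The procedure stops by $q=D(f)+t$, when $f$ itself qualifies. If it returns $g\ne f$ at time $q=d+t$, then $\ell\le d\le K\ell$, and by lemma 2 some member of $\mathcal W$ vanishes on the first $q$ samples. For a given $d$ this has probability at most $\sum_{w\in\mathcal W}P(w)^{d+t}$. We split the sum in three.

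*Case $P(w)\le2/p$.* Since $|\mathcal W|\le|\mathcal Q|p^{d+2}$, these terms total at most

$$2^\ell\ell^{d/3}2^{d+t}p^{2-t}\le\exp\big(O(\ell^{1.01}\ln\ell)-\ell^{1.02}\big)\le e^{-\ell}.$$

*Case $2/p<P(w)\le3/r$.* Cover this range by at most $\lg p$ intervals $(\rho,2\rho]$ with $2/p\le\rho\le3/r$. By lemma 4, each interval contributes at most

$$\Big(\frac{40K\ell^{1/3}}{r\rho}\Big)^d(2\rho)^d\le\big(80\,\ell^{-1/150}\big)^d .$$

The total is at most $e^{-\ell}$.

*Case $P(w)>3/r$.* Each position lies in at most $2\cdot2^{k-1}=K$ monomials of $w$. By lemma 3, $w$ has at most $8k^2K^2H+1=O(k^2\ell^{0.86})$ terms. Each term has at most $(\ell+1)^kp$ possibilities, so there are $\exp(O(k^2\ell^{0.98}))$ such polynomials. By fact 1, each contributes at most $(1-1/K)^\ell\le\exp(-\ell^{0.99})$.

Summing over the three cases and the at most $\ell^{1.01}$ values of $d$ proves the theorem. ■

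### 3.2 Efficient Procedures

For strings $x,z$ and disjoint sets of positions $A,B$, define

$$J_{x,z}(A,B)=f(z[A\cup B\to x])-f(z[A\to x])-f(z[B\to x])+f(z).$$

This four-point test is well known [2, 14], and following a successful linkage test by binary search is the method of [13, 14]. Let $J^\gamma$ be the same expression for $f_\gamma$, so that $J=\sum_\gamma J^\gamma$.

**Lemma 5.** Let $f$ have order $k$ and let $\gamma\in\Gamma_f$.

(a) $J^\gamma(A,B)=0$ unless $\gamma$ meets both $A$ and $B$.

(b) If some $i\in A\cap\gamma$ and $j\in B\cap\gamma$ are linked, then $J^\gamma(A,B)\ne0$ with probability at least $2^{-k}$ for independent uniform $x,z$.

*Proof:* In (a) the four terms cancel in pairs. For (b), fix $z$ on $A\cup B$. Then $J^\gamma$ is a polynomial in the bits in $\gamma$ of the uniform string $y=z[A\cup B\to x]$. Its first term is $f_\gamma(y)$, and each other term omits $y.i$ or $y.j$. A monomial containing both therefore survives, and fact 1 applies. ■

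Both procedures below merge two parts $C,C'$ only after observing $J(C,C')\ne0$. By lemma 5(a), their partition $\Gamma$ always refines $\Gamma_f$. Call a group *unfinished* if it contains at least two parts of $\Gamma$.

```
Procedure SPLITANDMERGE(f, T):
1. Γ := {{1}, ..., {ℓ}}.
2. Do T times:
     Draw random x, z. Put each part of Γ in A or B by a fair coin.
     If J(A,B) ≠ 0, shrink A and then B to single parts by binary
     search, keeping J nonzero, and merge these two parts.
3. Return Γ.
```

**Fig. 2.** Procedure SPLITANDMERGE. Each test examines all unfinished groups at once.

The binary search may change $z$. It uses the symmetry of $J$ in $A$ and $B$ and the identity

$$J_{x,z}(A_1\cup A_2,B)=J_{x,z}(A_1,B)+J_{x,\,z[A_1\to x]}(A_2,B).$$

**Lemma 6.** Let $f$ have order $k$, let $0<\delta<1$, and put $M=k2^{k+1}$. With $T=\lceil9\ell+8M\ln(e\ell/\delta)\rceil$, SPLITANDMERGE returns $\Gamma_f$ with probability at least $1-\delta$. It makes $O(\ell\ln\ell+k2^k\ln(e\ell/\delta))$ evaluations.

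*Proof:* There are $T$ tests and fewer than $\ell$ binary searches, which gives the count.

Suppose $n$ merges remain, so that at least $n/k$ groups are unfinished. Each is split by the coins with probability at least $1/2$, and then has a link across the split. Thus each has $J^\gamma\ne0$ with probability at least $2^{-k-1}$.

The $J^\gamma$ are independent. They are also symmetric, since exchanging $x$ and $z$ on $A\cap\gamma$ negates $J^\gamma$. Given their absolute values, not all zero, their sum is therefore nonzero with probability at least $1/2$. So a merge occurs with probability at least

$$\tfrac12(1-e^{-n/M})\ge\pi_n:=\tfrac14\min(1,n/M).$$

The number of tests needed is stochastically dominated by $\sum_{n=1}^\ell(1+Z_n)$, where the $Z_n$ are independent exponential variables with rates $\pi_n$. For $\theta=1/(8M)\le\pi_n/2$ we have $\mathbb Ee^{\theta Z_n}\le e^{2\theta/\pi_n}$. By Markov's inequality, with probability at least $1-\delta$ the sum is at most

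$$\ell+2\sum_n\pi_n^{-1}+8M\ln(1/\delta)\le T.\qquad■$$

For small $k$ we can remove the factor $\ln\ell$ by using the following result of Choi [5], also stated in [11]. A *cross query* to a weighted graph returns the total weight between two disjoint vertex sets.

**Fact 3.** There is a randomized polynomial-time algorithm RECONSTRUCT($m$) which, for any graph with $n$ vertices and at most $m$ edges of arbitrary real weights, finds the edges and weights with probability $1-O(\ln m/m)$ using $O(m\ln n/\ln m)$ cross queries.

We obtain a graph by selecting so few parts that three rarely come from one group. Doubling a guess for $m$, and charging queries to merges, are devices used by Chakrabarty and Liao [4] to find the components of a hypergraph with nonnegative weights.

```
Procedure SPARSEROUNDS(f):
1. Γ := {{1}, ..., {ℓ}};  m0 := ⌈ℓ^0.1⌉.
2. Do ⌈ℓ^0.82⌉ rounds:
     Draw random x, z. Select each part with probability ℓ^(-0.4).
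     Take the selected parts as vertices, padded with empty sets
     to ℓ vertices. Answer cross queries by J on their unions.
     For m = m0, 2·m0, 4·m0, ..., through the first m ≥ ℓ^0.21:
       Run RECONSTRUCT(m), cut off at its query and time bounds.
       If it returns a graph with at most m edges that predicts J
       on m0 random bipartitions of the vertices:
         Check each edge {C,C'}, merge along those with
         J(C,C') ≠ 0, and end the round.
3. Return Γ.
```

**Fig. 3.** Procedure SPARSEROUNDS.

**Lemma 7.** If $f$ has order $k_0$, SPARSEROUNDS runs in polynomial time, makes $O(\ell)$ evaluations in expectation, and returns $\Gamma_f$ with probability $1-\exp(-\ell^{\Omega(1)})$. The constants are absolute.

*Proof:* Let $k=k_0$. Call a round *regular* if no group has three selected parts and at most $\ell^{0.21}$ groups have two. The expected number of selected triples within groups is at most $k^2\ell^{-0.2}$. The number of groups with at least two selected parts is a sum of independent indicators with mean at most $k\ell^{0.2}$. By a Chernoff bound, a round is irregular with probability $O(k^2\ell^{-0.2})$. The same bound holds given that two specified parts of one group are selected.

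In a regular round, lemma 5(a) shows that $J$ is exactly the cross-query oracle of a matching $G$. Its edges are the selected pairs $C,C'$ with nonzero weight $J(C,C')$, and their number $|G|$ is at most $\ell^{0.21}$.

An attempt with parameter $m$ costs $O(m)$ evaluations, since $m\ge\ell^{0.1}$. If $m\ge|G|$, it finds and accepts $G$ with probability at least $3/4$. The cut functions of two different weighted graphs differ by a nonzero quadratic, so by fact 1 a wrong graph is accepted with probability at most $(3/4)^{m_0}$. Hence a regular round has expected cost $O(|G|+m_0)$, and performs all $|G|$ merges with probability at least $1/2$.

There are fewer than $\ell$ merges, so the expected sum of $|G|$ over regular rounds is at most $2\ell$. An irregular round costs $O(\ell^{0.21})$. The total expected cost is

$$O(\ell)+\ell^{0.82}\cdot O(\ell^{0.1}+k^2\ell^{0.01})=O(\ell).$$

Finally, an unfinished group contains two parts joined by a link. By lemma 5(b) and the estimates above, a round merges them with probability at least $\ell^{-0.8}2^{-k}/4\ge\ell^{-0.81}/4$. Divide the rounds into $k$ nearly equal stretches. Except with probability $\ell k\exp(-\ell^{0.01}/(5k))$, every group gains a merge in every stretch that it begins unfinished. No group needs more than $k-1$ merges. ■

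## 4 Optimizing Additively Separable Functions

Theorem 2 collects the upper bounds, theorem 3 gives the lower bound, and theorem 4 combines them.

**Theorem 2.** A global optimum of an order-$k$ function $f$ can be found in each of the following ways.

(a) For $k\le k_0$ and sufficiently large $\ell$: with at most $D(f)+\lceil\ell^{0.9}\rceil$ evaluations of uniformly random strings, with probability at least $1-\exp(-\ell^{0.98})$.

(b) For $k\le k_0$: in polynomial time, with at most $D(f)+O(\ell)$ expected evaluations, with probability $1-\exp(-\ell^{\Omega(1)})$.

(c) For any given $k$ and $0<\delta<1$: with at most $D(f)+O(\ell\ln\ell+k2^k\ln(e\ell/\delta))$ evaluations, with probability at least $1-\delta$. The time is polynomial in $\ell$, $2^k$ and $\ln(1/\delta)$, and only $O(1)$ strings are stored besides the partition.

*Proof:* For (a), maximize the function returned in theorem 1, which takes no further evaluations. For (b) and (c), obtain $\Gamma$ from lemma 7 or lemma 6. Evaluate the zero string, and every nonzero setting of each part with zeros elsewhere, keeping the best setting of each part. This takes $D(\Gamma)+1\le D(f)+1$ evaluations. If $\Gamma=\Gamma_f$, the best settings together form a global optimum. ■

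A dimension count shows that fewer than $D(f)$ evaluations cannot determine $f$. They might still determine its maximizer, since an adaptive algorithm can leave unpromising settings unresolved. The next theorem limits this saving.

**Theorem 3.** Let $\Gamma$ be a partition with parts of size at most $k$, let $D=D(\Gamma)$, and let $0<\varepsilon<1$. Consider any randomized algorithm that knows $\Gamma$ and makes at most $(1-\varepsilon)D$ evaluations. There is a real-valued $f$ with $\Gamma_f=\Gamma$ on which it returns a global optimum with probability at most

$$\frac{20}{D}+3\exp\Big(-\frac{\varepsilon^{5/2}D}{800\cdot2^k}\Big).$$

*Proof:* Put $K=2^k$ and $N=D+|\Gamma|\le2D$. Let $y\in\mathbb R^N$ have independent exponential coordinates of mean 1, one for each setting of each part, and let

$$f(s)=-\sum_{\gamma\in\Gamma}y_{\gamma,\,s|_\gamma}.$$

Almost surely $\Gamma_f=\Gamma$. By averaging over the algorithm's coins, it suffices to bound the success probability of a deterministic algorithm on this random function. Success means choosing a smallest coordinate in every part. Set

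$$\tau=\frac{\varepsilon}{20K},\qquad L=\frac{10}{\sqrt\varepsilon},\qquad\eta=\frac\tau L=\frac{\varepsilon^{3/2}}{200K}.$$

*Extra measurements.* Each evaluation is a linear measurement of $y$. Let $y^*$ denote the orthogonal projection of $y$ onto the span of the measurement vectors used so far. It is determined by the answers. After the algorithm has produced its output, we continue as follows.

1. Measure $\sum_iy_i$, and read the coordinate chosen by the output in each part.
2. In each part where that coordinate is less than $\tau$, read all the other coordinates.
3. While some unread coordinate $i$ has $y^*_i>L$, read the first such coordinate and update $y^*$.

A reading in step 3 changes $y^*$ by a vector $\Delta$ with $y^*_i+\Delta_i=y_i$. Hence $L^2\le2y_i^2+2\|\Delta\|^2$. The successive vectors $\Delta$ are orthogonal, and their squared norms total at most $\|y\|^2$. So step 3 makes at most $4\|y\|^2/L^2$ readings.

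Let $Z$ be the sum of $2^{|\gamma|}-1$ over the parts whose smallest coordinate is less than $\tau$. On a successful run, step 2 makes exactly $Z$ readings. The contributions of the parts to $Z$ are independent and at most $K$, and $\mathbb EZ\le K\tau D=\varepsilon D/20$. Thus $\mathbb Ee^{Z/K}\le e^{0.1\varepsilon D/K}$. Also, each $y_i^2$ has mean 2 and variance 20. The inequalities of Markov and Chebyshev give

$$\Pr[Z>\varepsilon D/4]\le e^{-0.15\varepsilon D/K},\qquad\Pr[\|y\|^2>3N]\le20/D.\tag{4}$$

Let $\mathcal E$ be the event that the algorithm succeeds and neither event in (4) occurs. On $\mathcal E$, step 3 makes at most $24D/L^2=0.24\varepsilon D$ readings. The space $W$ orthogonal to all the measurement vectors then satisfies

$$\dim W\ge N-(1-\varepsilon)D-(|\Gamma|+1)-0.49\varepsilon D\ge\varepsilon D/2-1.$$

*Dilation.* There are finitely many possible lists $\sigma$ of measurement vectors. Let $A_\sigma$ be the set of nonnegative $y$ that produce $\sigma$. For fixed $\sigma$, with $y^*$ the final projection, consider the linear map

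$$\Phi(y)=y+\eta(y-y^*).$$

Its determinant is $(1+\eta)^{\dim W}$, and it preserves every measurement in $\sigma$.

Let $y\in\mathcal E\cap A_\sigma$. Coordinates that were read are unchanged by $\Phi$. An unread coordinate has $y_i\ge\tau$, by success and step 2, and has $y_i^*\le L$, by step 3. Therefore

$$\Phi(y)_i=(1+\eta)y_i-\eta y_i^*\ge\tau-\eta L=0.$$

So $\Phi(y)$ is nonnegative. It gives the same answers as $y$ at every step, and hence lies in $A_\sigma$. The density $\exp(-\sum_iy_i)$ is also unchanged, because the sum was measured. A change of variables gives

$$(1+\eta)^{\dim W}\Pr[\mathcal E\cap A_\sigma]\le\Pr[A_\sigma].$$

Summing over the lists $\sigma$ that occur on $\mathcal E$ yields

$$\Pr[\mathcal E]\le(1+\eta)^{1-\varepsilon D/2}\le2e^{-\eta\varepsilon D/4}.$$

Adding the two probabilities in (4) completes the proof. ■

**Theorem 4.** Let $\ell\to\infty$, let $k=k(\ell)\ge1$ satisfy $k^2\ln\ell=o(\ell)$, and fix $0<\beta<1$. The least number of exact evaluations with which a randomized algorithm can maximize every real-valued order-$k$ additively separable function with probability at least $\beta$ is

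$$(1+o(1))\,\frac{(2^k-1)\,\ell}{k}.$$

The same holds if the algorithm is told the linkage groups.

*Proof:* Recall that $D(f)\le(2^k-1)\ell/k$. For $k\le k_0$, the upper bound follows from theorem 2(a). For $k>k_0$, use theorem 2(c) with $\delta=1/\ell$. Its additional evaluations, divided by $2^k\ell/k$, are

$$O\Big(\frac{k\ln\ell}{2^k}+\frac{k^2\ln\ell}{\ell}\Big)=o(1).$$

For the lower bound, take a partition with $\lfloor\ell/k\rfloor$ parts of size $k$ and at most one smaller part. Its dimension is $D=(1-o(1))(2^k-1)\ell/k$, and $D/2^k\to\infty$. By theorem 3, for every fixed $\varepsilon>0$ an algorithm with $(1-\varepsilon)D$ evaluations has worst-case success probability $o(1)$. ■

## 5 Discussion

The bounds also match for individual partitions. If $\Gamma$ has parts of size at most $k_0$, theorems 2(a) and 3 show that functions with this partition need $(1+o(1))D(\Gamma)$ evaluations. FITSAMPLES achieves this without being told $\Gamma$ or its dimension.

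When $k\to\infty$ within the range of theorem 4, parts (b) and (c) of theorem 2 reach the optimal leading term, in expectation, in time polynomial in $\ell$ and $2^k$. For fixed $k$, our polynomial-time bound is optimal only up to a factor $1+O(k/2^k)$. The exact constant is then reached by FITSAMPLES, which stores all its samples and searches through all partitions. We do not know whether that search can be avoided. We also leave open the leading term when $k^2\ln\ell$ is not $o(\ell)$.

The analysis of FITSAMPLES and SPARSEROUNDS applies only to extremely long strings, and we report no experiments. Theorem 2(c) holds for all lengths. All three procedures rely on exact values and exact separability. The lower bound uses real fitness values, and does not apply to subclasses with small integer values, such as concatenated traps.

## 6 Conclusion

For $k^2\ln\ell=o(\ell)$, maximizing a real-valued order-$k$ additively separable function takes $(1+o(1))(2^k-1)\ell/k$ exact evaluations. This is one evaluation for each free parameter of the subfunctions. Not knowing the linkage groups adds only a lower-order cost.
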